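# Covering Only the Contested Beliefs in Heuristic-Based POMDP Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Hsu and Lee (2014) showed that the optimal value of a POMDP can be approximated in time quadratic in the covering number of the space searched under upper and lower bound heuristics. That number can be exponential even when the upper bound is exact. We show that it suffices to cover the *contested* beliefs, those at which the heuristic leaves two actions in contention, and that the covering balls may grow with the gap between the two best actions. The resulting *decision covering number* never exceeds the earlier measure and is zero for an exact upper bound. On a family of problems with the QMDP heuristic, it is at most 2 while the earlier measure is at least $2^n$. Our randomized algorithm, *Contest-Guided Rollout Search* (CGRS), performs a number of belief updates linear in the new measure, without being told which beliefs are contested.

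## 1. Introduction

Planning in partially observable Markov decision processes (POMDPs) is intractable in general (Papadimitriou & Tsitsiklis, 1987). Solvers such as HSVI2 (Smith & Simmons, 2005) and SARSOP (Kurniawati et al., 2008) therefore use bounds on the optimal value as heuristics. Zhang et al. (2014) quantified the benefit. If $\mathcal C$ is the covering number of the beliefs that survive pruning by the heuristics, and $h$ is the effective horizon, then the optimal value can be approximated in time $O(h\,\mathcal C^2)$.

This bound charges for every region that the search passes through, including regions where the heuristic already identifies the right action. Random observations alone can create exponentially many such regions. A perfect upper bound does not remove them, because an optimal policy visits them.

In this paper, we remove that charge. Our main result, Theorem 1, replaces $\mathcal C$ by a number $\mathcal D\le\mathcal C$ that counts only the balls needed to cover contested beliefs, with larger balls where the decision is clear. The error guarantee is unchanged, and no further assumption is made about the POMDP or the heuristics. Theorem 2 also allows $k$ contested beliefs to remain uncovered between visits to the cover.

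The main obstacle is that being contested depends on the unknown optimal values. CGRS follows the heuristic by simulation and tests whether doing so was safe. A failed test yields a short path containing a provably contested belief, and only the beliefs on such paths are stored. The costs of this approach are randomization and a polynomial overhead in the horizon and the inverse accuracy.

## 2. Preliminaries

Consider a finite POMDP $(S,A,Z,T,\Omega,R,\gamma)$ with $|A|\ge2$, discount $\gamma\in(0,1)$, rewards $|R(s,a)|\le R_{\max}$, and initial belief $b_0$. Write $R(b,a)=\sum_s b(s)R(s,a)$, and let $\tau(b,a,z)$ be the posterior after action $a$ and observation $z$. The optimal values satisfy

$$Q^*(b,a)=R(b,a)+\gamma\sum_z \Pr(z\mid b,a)\,V^*(\tau(b,a,z)),\qquad V^*(b)=\max_aQ^*(b,a).$$

The *action gap* $\Delta(b)$ is the difference between the two largest values of $Q^*(b,\cdot)$. It is zero when they tie. Distances are in the $\ell_1$ norm, and balls are closed and centred at beliefs. Put $L=R_{\max}/(1-\gamma)$.

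**Lemma 1** (Hsu et al., 2007, for $V^*$). *The functions $V^*$ and $Q^*(\cdot,a)$ are $L$-Lipschitz.*

Indeed, the value of a fixed history-dependent policy is linear in the starting belief, with coefficients in $[-L,L]$. Both functions are suprema of such values.

The heuristics are functions with $V^L\le V^*\le V^U$ and $Q^*\le Q^U$. We assume that they can be evaluated in polynomial time, and we clip them to $[-L,L]$. Arithmetic operations and uniform random draws have unit cost.

Fix $0<\epsilon<L$, and set

$$h=\Big\lceil\log_\gamma\frac{\epsilon}{2L}\Big\rceil,\qquad \delta=\frac{(1-\gamma)^2\epsilon}{2\gamma R_{\max}}.$$

A *node* $x=(b,t)$ consists of a level $t\le h$ and a belief $b$ reachable from $b_0$ in $t$ steps. Functions of beliefs are applied to nodes through $b$. There are at most $M=2(|A||Z|)^h$ node-action pairs at levels below $h$.

A node $(b,t)$ is *closed* if $V^U(b)-V^L(b)\le\epsilon/\gamma^t$, and *open* otherwise. Every node at level $h$ is closed. An action $a$ is *live* at $b$ if $Q^U(b,a)\ge V^*(b)$.

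A *search path* starts at the root $(b_0,0)$, consists of open nodes, and follows live actions and observations of positive probability. The beliefs on search paths form the *search space*, denoted $\mathcal R^{g,U}_{f,L}(b_0)$ by Zhang et al. (2014). Let $\mathcal C$ be the least number of balls of radius $\delta/2$ that cover it.

## 3. Related Work

Hsu et al. (2007) bounded planning time by the covering number of the reachable beliefs. They also proved that planning remains NP-hard when only the optimally reachable beliefs have a small cover. The closest work to ours is that of Zhang et al. (2014). Their Theorem 2 gives error $2\epsilon$ in time $O(h\,\mathcal C^2)$, with $|S|$, $|A|$ and $|Z|$ treated as constants. Their Theorem 1 gives error $\epsilon$ using only an upper bound.

Zhang et al. (2016) extended this analysis to other norms and to inadmissible heuristics. Grover and Dimitrakakis (2021) let the covering radius grow like $\gamma^{-t}$, an idea that we use. All these bounds cover beliefs whether or not the action there is in doubt. A separate line of work obtains quasipolynomial planning under assumptions on the observation channel (Golowich et al., 2022; Dobson et al., 2026). We make no such assumption.

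Sparse sampling (Kearns et al., 2002) needs no cover but is exponential in the horizon. TrailBlazer (Grill et al., 2016) adapts to the near-optimal part of the tree and behaves like Monte Carlo evaluation when there is no choice of action. Neither shares values between nearby beliefs.

Several of our tools come from earlier work:

- Reusing fixed random scenarios is due to Ng and Jordan (2000).
- Bounding a policy's loss by nested simulation is standard in optimal stopping (Andersen & Broadie, 2004; Chen & Goldberg, 2018).
- Enlarging a stored set when a rollout reaches a poorly covered state appears in work on linear function approximation (Du et al., 2019; Yin et al., 2022).
- Radii proportional to suboptimality come from zooming in metric bandits (Kleinberg et al., 2008).

## 4. Complexity of Planning over Contested Beliefs

We first identify the part of the search space that needs to be covered.

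**Definition 1.** *A belief $b$ is* contested *if there are distinct live actions $a,a'$ with $Q^U(b,a')>Q^*(b,a)$.*

If $Q^U=Q^*$, no belief is contested. A belief is also uncontested whenever the error of $Q^U$ there is smaller than the action gap. At a belief with only one live action, the bound for that action may be arbitrarily loose.

**Definition 2.** *The* decision covering number *$\mathcal D$ is the least number of balls that cover the contested beliefs of the search space, where a ball centred at $c$ has radius*

$$r(c)=\max\Big\{\frac\delta2,\ \frac{\Delta(c)}{20hL}\Big\}.$$

We cover a subset of the search space with balls of radius at least $\delta/2$, so $\mathcal D\le\mathcal C$.

**Theorem 1.** *Let $\beta\in(0,1)$. With probability at least $1-\beta$, an approximation $V(b_0)$ with $|V(b_0)-V^*(b_0)|\le2\epsilon$ can be found using at most*

$$(\mathcal D+1)\,P$$

*belief updates and heuristic evaluations. Here $P$ is a fixed polynomial in $|A|$, $\log|Z|$, $1/(1-\gamma)$, $L/\epsilon$ and $\log(1/\beta)$. The running time is $(\mathcal D+1)^2P\cdot\mathrm{poly}(|S|,|A|,|Z|,h)$. For constant $|S|$, $|A|$ and $|Z|$, it is $(\mathcal D+1)P$ up to polylogarithmic factors.*

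The algorithm needs neither $\mathcal D$ nor a cover as input. Interleaving it with the search of Zhang et al. (2014) attains the smaller of the two running times, up to a constant factor.

Before proving Theorem 1, we state a more general result. Choose any $\delta_1,\dots,\delta_{h-1}\ge0$, put $\delta_0=\delta_h=0$, and define

$$\bar\epsilon=\epsilon+L\sum_{t=1}^{h-1}\gamma^t\delta_t .$$

We now attach each ball to a level, so that it contains only nodes of that level. A ball at level $t$ with centre $c$ and radius $r$ is

- *narrow* if $r\le\delta_t/2$;
- *wide* if $\Delta(c)>2\bar\epsilon/\gamma^t+4Lr$.

A *segment* is a run of consecutive non-root nodes of a search path.

**Definition 3.** *A* $k$-cover *is a collection of narrow and wide balls such that every segment avoiding the narrow balls has at most $k$ contested nodes outside the wide balls. Let $\mathcal D_k$ be the smallest size of a $k$-cover.*

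Placing a narrow ball at every open node shows that $\mathcal D_k\le M$. Define

$$\eta=\frac{(1-\gamma)^2\epsilon}{4},\qquad I=3h|A|^2(M+1),\qquad m=\Big\lceil\frac{2L^2}{\eta^2}\ln\frac{3hMI}{\beta}\Big\rceil,\qquad B=4|A|m^2h^2 .$$

Since $\ln(MI)=O(h\ln(|A||Z|))$, the number $B$ is polynomial in the arguments of $P$. A *step* consists of sampling a child node, evaluating the heuristics there, and looking the node up in the algorithm's table.

**Theorem 2.** *Let $0\le k<h$. With probability at least $1-\beta$, CGRS$(k)$ returns $V(b_0)$ with $|V(b_0)-V^*(b_0)|\le\bar\epsilon$, takes*

$$O\big(h^2|A|^2(\mathcal D_k+1)B^{k+1}\big)$$

*steps, and stores $O(h|A|^2(\mathcal D_k+1))$ table entries.*

Section 5 proves Theorem 2 and bounds the time per step. The best $k$ need not be known, since we can interleave all $h$ choices, each with failure probability $\beta/h$.

*Proof (of Theorem 1).* Take $k=0$ and $\delta_t=\delta+\epsilon/(2hL\gamma^t)$ for $0<t<h$. Since $L\delta\gamma/(1-\gamma)=\epsilon/2$, we have $\bar\epsilon\le2\epsilon$.

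We claim that each ball of Definition 2 is narrow or wide at every level $0<t<h$. If its radius is $\delta/2$, it is narrow. Otherwise $r=\Delta(c)/(20hL)$, so $4Lr\le\Delta(c)/5$. If the ball is not wide, then

$$\frac{4\epsilon}{\gamma^t}\ge\frac{2\bar\epsilon}{\gamma^t}\ge\frac{4\Delta(c)}5 .$$

This gives $\delta_t/2\ge\epsilon/(4hL\gamma^t)\ge r$, so the ball is narrow.

Copying the balls to all levels therefore gives $\mathcal D_0\le h\mathcal D$. The result follows from Theorem 2 and the cost of a step in Section 5.3. □

The upper-bound-only theorem of Zhang et al. (2014) is strengthened in the same way. Keep $\delta_t=\delta$, take $V^L=-L$, and run CGRS$(0)$ with $\epsilon/2$ in place of $\epsilon$. The error is at most $\epsilon$, and only the contested beliefs reachable by live actions need a $\delta/2$-cover.

## 5. Contest-Guided Rollout Search

All estimates in CGRS are upper estimates. The error allowed at level $t$ is

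$$e_t=\epsilon+\gamma^{-t}\Big(\epsilon+2L\sum_{s=t+1}^{h-1}\gamma^s\delta_s\Big).$$

Direct substitution gives

$$e_0=2\bar\epsilon,\qquad \frac{\epsilon}{\gamma^t}\le e_t\le\frac{2\bar\epsilon}{\gamma^t},\qquad \gamma(e_{t+1}+2L\delta_{t+1})=e_t-(1-\gamma)\epsilon. \tag{1}$$

Let $x$ be at level $t$. A number $v$ is *valid for $x$* if $0\le v-V^*(x)\le e_t$. A number $q$ is *valid for $(x,a)$* if $0\le q-Q^*(x,a)\le e_t$. All ties are broken in a fixed order.

### 5.1. CGRS Overview

CGRS keeps a table of *node entries* $(x,v)$ and *pair entries* $(x,a,q)$. Entries are never removed. The routine ATTEMPT$(x,a)$, defined in Section 5.2, either returns an estimate or fails. On failure it returns a *witness*, which is a path starting at a child of $x$. Some nodes of the witness are *marked* with two actions.

**Algorithm 1** CGRS$(k)$

```
if the root is closed, return (V^L(b0) + V^U(b0)) / 2
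start with an empty table
return SOLVE(root) − e_0 / 2

SOLVE(x):
    v = BEST(x, EVALUATE)
    store the node entry (x, v) and return v

EVALUATE(x, a):
    loop
        run ATTEMPT(x, a)
        if it returns an estimate q:
            store the pair entry (x, a, q) and return q
        let y_1, ..., y_l be the witness
        for i = l down to 1:
            SOLVE(y_i)
            if y_i is marked with a', a'':
                EVALUATE(y_i, a'); EVALUATE(y_i, a'')
```

BEST is the usual optimistic selection of actions. Its second argument is a routine that supplies action values and may decline to answer.

**Algorithm 2** BEST$(x,O)$

```
q(a) = Q^U(x, a) for all a
loop
    a = argmax q
    if a has already been queried, return q(a)
    query O(x, a); if O declines, fail at a
    q(a) = min{q(a), the answer}
```

**Lemma 2.** *If all answers are valid, then BEST queries only live actions, and any value it returns is valid for $x$.*

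*Proof.* The inequality $q(\cdot)\ge Q^*(x,\cdot)$ is maintained throughout. A maximizer $a$ therefore satisfies $Q^U(x,a)\ge q(a)\ge V^*(x)$. If $a$ has been queried, then also $q(a)\le Q^*(x,a)+e_t\le V^*(x)+e_t$. □

### 5.2. Contest-Guided Rollouts

The table stays fixed during an attempt. For $x=(b,t)$, we use it to sharpen the upper bound:

$$\bar Q(x,a)=\min\Big\{Q^U(b,a),\ \min_{((b',t),a,q)\text{ in the table}}\big(q+L\|b-b'\|\big)\Big\}.$$

If the entries are valid, Lemma 1 gives $Q^*\le\bar Q\le Q^U$. Let $a_1(x)$ and $a_2(x)$ be the actions with the largest and second largest values of $\bar Q(x,\cdot)$. We call $a_1(x)$ the *default action*.

An attempt has stages $j=0,\dots,k$. Each stage has a stopping set $\Sigma_j$ with stopping values $u_j$. It also has two fresh, independent batches of $m$ scenarios. A *scenario* is a list of $h$ independent uniform numbers, one per level, used to sample observations by inverting their distribution function. The objects defined below are deterministic functions of the table and the batches, and are computed only on demand.

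**Initial stopping set.** The set $\Sigma_0$ contains every closed node, with $u_0=V^U$. It also contains every open node $(b,t)$ within distance $\delta_t$ of a node entry at level $t$. For such a node, $u_0=\min\{L,\,v+L\delta_t\}$, where $v$ is the value in the nearest entry.

**Rollouts.** A *$j$-rollout* from $(x,a)$ takes action $a$ and then follows default actions until it reaches a node of $\Sigma_j$ after $x$. Its payoff is the discounted sum of the rewards $R(\cdot,\cdot)$ along the way, plus the discounted stopping value. All stopping values, and hence all payoffs, lie in $[-L,L]$.

Let $W_j(x,a)$ be the expected payoff, and let $\widehat W_j(x,a)$ be the average payoff over the first batch. Define

$$q_j(x,a)=\widehat W_j(x,a)+\sigma,\qquad \sigma=\frac{3\eta}{1-\gamma}.$$

**Alarms.** A node $y\notin\Sigma_j$ is a *$j$-alarm* if

$$\bar Q(y,a_2(y))>q_j(y,a_1(y)).$$

A pair $(x,a)$ is *$j$-clean* if none of its $j$-rollouts under the second batch meets a $j$-alarm after $x$. The routine $O_j(x,a)$ answers $q_j(x,a)$ if the pair is $j$-clean, and declines otherwise.

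**Next stopping set.** The set $\Sigma_{j+1}$ contains $\Sigma_0$, with the values $u_0$. It also contains every other node $y$ at which BEST$(y,O_j)$ succeeds, with the returned value as $u_{j+1}(y)$.

**The attempt.** If $(x,a)$ is $k$-clean, ATTEMPT$(x,a)$ returns $q_k(x,a)$. Otherwise it builds a witness, starting from the pair $(x,a)$ with $j=k$:

1. The current pair is not $j$-clean. Follow one of its offending rollouts to the first $j$-alarm $y$. Append the newly visited nodes, including $y$, to the witness.
2. If $(y,a_1(y))$ is not $j$-clean, return to step 1 with that pair.
3. Otherwise mark $y$ with $a_1(y)$ and $a_2(y)$. If $j=0$, stop.
4. Since $y\notin\Sigma_j$, BEST$(y,O_{j-1})$ fails at some action $a'$. Return to step 1 with the pair $(y,a')$ and stage $j-1$.

Each round increases the level, and every appended node lies outside $\Sigma_0$. The construction therefore stops with fewer than $h$ nodes, exactly $k+1$ of which are marked.

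### 5.3. Convergence

Let $\phi_j(x,a)$ be the probability that a fresh $j$-rollout from $(x,a)$ meets a $j$-alarm after $x$. An attempt is *good* if, for every stage $j$ and every pair at a level below $h$,

$$|\widehat W_j(x,a)-W_j(x,a)|\le\eta,\qquad\text{and}\qquad \phi_j(x,a)\le\frac{\eta}{2L}\ \text{ whenever $(x,a)$ is $j$-clean}. \tag{2}$$

**Lemma 3.** *Conditionally on the past, an attempt is good with probability at least $1-\beta/I$.*

*Proof.* Condition on the table and on the stages before $j$. This fixes $\Sigma_j$ and $u_j$. For a fixed pair, the $m$ payoffs in the first batch are independent. By Hoeffding's inequality, the first condition fails with probability at most $2e^{-m\eta^2/(2L^2)}$.

Now condition also on the first batch, which fixes the alarms. A pair with $\phi_j>\eta/(2L)$ is clean with probability at most $e^{-m\eta/(2L)}\le e^{-m\eta^2/(2L^2)}$. A union bound over at most $h$ stages and $M$ pairs gives $3hMe^{-m\eta^2/(2L^2)}\le\beta/I$. □

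The next lemma shows that a test along the default actions controls the value of every other policy.

**Lemma 4.** *In a good attempt with a valid table, $q_j(x,a)$ is valid for every $j$-clean pair $(x,a)$.*

*Proof.* We prove the statement by induction on $j$, together with

$$0\le u_j(y)-V^*(y)\le e_s+2L\delta_s\quad\text{for all $y\in\Sigma_j$ at level $s$.} \tag{3}$$

On $\Sigma_0$, (3) follows from $\epsilon/\gamma^s\le e_s$ at closed nodes and from Lemma 1 at the other nodes. On $\Sigma_j\setminus\Sigma_0$, it follows from Lemma 2 and the statement for stage $j-1$.

Fix $j$. Put $w(y)=u_j(y)$ for $y\in\Sigma_j$, and $w(y)=W_j(y,a_1(y))$ otherwise. If $y$ is the random child of $(x,a)$, then

$$W_j(x,a)-Q^*(x,a)=\gamma\,\mathbf E\big[w(y)-V^*(y)\big]. \tag{4}$$

*The estimate is not too large.* Backward induction on the level, using (1), (3) and (4), gives $w(y)-V^*(y)\le e_s+2L\delta_s$ at every node $y$ of level $s$. Hence, for $x$ at level $t$,

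$$W_j(x,a)\le Q^*(x,a)+e_t-(1-\gamma)\epsilon .$$

Since $\eta+\sigma\le(1-\gamma)\epsilon$, (2) gives $q_j(x,a)\le Q^*(x,a)+e_t$.

*The estimate is not too small.* Put $\kappa=\sigma+\eta$. We show by backward induction that every pair satisfies

$$Q^*(x,a)-W_j(x,a)\le\gamma\kappa+2L\,\phi_j(x,a). \tag{5}$$

There are three cases for a child $y$.

- If $y\in\Sigma_j$, then $V^*(y)-w(y)\le0$ by (3).
- If $y$ is a $j$-alarm, then $V^*(y)-w(y)\le2L$.
- Otherwise, every non-default action $a'$ satisfies
$$Q^*(y,a')\le\bar Q(y,a_2(y))\le q_j(y,a_1(y))\le w(y)+\kappa .$$
Applying (5) to the default action then gives $V^*(y)-w(y)\le\kappa+2L\,\phi_j(y,a_1(y))$.

In these three cases, the conditional probability of meeting an alarm is $0$, $1$ and $\phi_j(y,a_1(y))$, respectively. Averaging and using (4) proves (5).

For a clean pair, (2) and (5) now give

$$q_j(x,a)\ge W_j(x,a)-\eta+\sigma\ge Q^*(x,a)+(1-\gamma)\sigma-(2+\gamma)\eta\ge Q^*(x,a).\qquad\square$$

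**Lemma 5.** *Suppose that $x$ lies on a search path, $a$ is live at $x$, and the table is valid. If a good attempt on $(x,a)$ fails, then its witness is a segment. Every marked node $y$ is contested and satisfies*

$$\bar Q(y,a_1(y))\ge\bar Q(y,a_2(y))\ge V^*(y). \tag{6}$$

*Proof.* Witness nodes lie outside $\Sigma_0$, so they are open. Default actions are live because $Q^*\le\bar Q\le Q^U$. The actions chosen in step 4 are live by Lemmas 2 and 4. Thus the witness is a segment.

If $y$ is marked at stage $j$, then it is a $j$-alarm and $(y,a_1(y))$ is $j$-clean. Lemma 4 gives

$$\bar Q(y,a_2(y))>q_j(y,a_1(y))\ge Q^*(y,a_1(y)).$$

For every $a'\ne a_1(y)$, we also have $\bar Q(y,a_2(y))\ge\bar Q(y,a')\ge Q^*(y,a')$. This proves (6), so both marked actions are live. The strict inequality shows that $y$ is contested. □

By Lemmas 2, 4 and 5, the following hold as long as all attempts are good: every call is made at a node on a search path, every evaluated action is live, and every table entry is valid.

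**Lemma 6.** *In any initial part of the run whose attempts are all good, at most $|A|\mathcal D_k$ attempts fail.*

*Proof.* Fix a smallest $k$-cover. Give each narrow ball one token, which becomes *spent* when a node entry is stored in that ball. The centre of a wide ball has a unique optimal action. Give the wide ball one token for each other action $a$, which becomes spent when a pair entry for $a$ is stored in that ball. There are at most $|A|\mathcal D_k$ tokens. We charge each failed attempt to a token that is unspent at the time of the failure.

Suppose first that a witness node $y$, at level $t$, lies in a narrow ball. The ball has diameter at most $\delta_t$ and $y\notin\Sigma_0$, so the ball holds no node entry. Charge its token.

Otherwise the witness avoids the narrow balls. It has $k+1$ marked nodes, all contested, so some marked node $y$ lies in a wide ball. Let that ball have centre $c$, radius $r$ and level $t$. One of the two actions marked at $y$, say $a$, is not optimal at $c$. If the ball held a pair entry $(y',a,q)$, then validity, Lemma 1 and (1) would give

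$$\begin{aligned}
\bar Q(y,a)&\le Q^*(y',a)+e_t+2Lr\\
&\le V^*(c)-\Delta(c)+e_t+3Lr\\
&\le V^*(y)-\Delta(c)+e_t+4Lr\ <\ V^*(y).
\end{aligned}$$

This contradicts (6). The token for $a$ is therefore unspent, and we charge it.

In both cases, the token is spent by the time EVALUATE finishes processing $y$. The witness is processed deepest node first. Until the token is spent, every new attempt therefore starts at level at least $t$, and its witness lies at levels greater than $t$. Such an attempt cannot charge this token. Hence no token is charged twice. □

*Proof (of Theorem 2).* The case of a closed root is immediate. Otherwise, consider an initial part of the run in which all attempts are good and $F$ of them fail. It contains at most $1+hF$ calls to SOLVE, and so at most $(|A|+2)(1+hF)$ calls to EVALUATE. Each call to EVALUATE has at most one successful attempt. By Lemma 6, the number of attempts is at most

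$$F+(|A|+2)(1+hF)<3h|A|^2(\mathcal D_k+1)\le I. \tag{7}$$

By Lemma 3, with probability at least $1-\beta$, none of the first $I$ attempts fails to be good. On this event the run ends within the bound (7). The value of SOLVE at the root then lies in $[V^*(b_0),V^*(b_0)+2\bar\epsilon]$, so the output has error at most $\bar\epsilon$. The number of table entries is at most twice the number of attempts.

It remains to bound the cost of an attempt. Let $T_j$ bound the steps needed to generate a node, test its membership in $\Sigma_j$, and find its stopping value. We may take $T_0=1$. Computing $q_j$ takes at most $mhT_j$ steps. A call to $O_j$ computes $q_j$ once and checks at most $mh$ nodes for alarms, so it takes at most $3m^2h^2T_j$ steps. Therefore

$$T_{j+1}\le1+3|A|m^2h^2T_j\le BT_j .$$

An attempt makes at most $h$ direct calls to the routines $O_j$, and at most $h$ calls to BEST in step 4. It takes at most $h(3m^2h^2+1)B^k\le hB^{k+1}$ steps. Multiplying by (7) completes the proof. □

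**Time per step.** A belief update takes $O(|S|^2+|S||Z|)$ time. A lookup in a table of $N$ entries takes $O(N|S|+|A|)$ time by scanning.

Lookups are faster when $|S|$ is constant. Each one minimizes an expression $q+L\|b-b'\|$ over stored entries, with $q=0$ when finding the nearest node entry. On the orthant at $b$ where $b-b'$ has sign vector $\theta$, this expression equals $L\theta\cdot b+(q-L\theta\cdot b')$. A lookup thus reduces to $2^{|S|}$ orthant-minimum queries. In fixed dimension, such queries and insertions take amortized polylogarithmic time (Bentley & Saxe, 1980; Gabow et al., 1984). This gives both time bounds in Theorem 1.

## 6. Examples and Lower Bounds

### 6.1. Exponential Separations

The QMDP heuristic is $Q^U(b,a)=\sum_sb(s)Q_{\mathrm{MDP}}(s,a)$ with $V^U=\max_aQ^U$, where $Q_{\mathrm{MDP}}$ is the optimal action value under full observation.

**Proposition 1.** *For every $n\ge8$, there are POMDPs $\mathcal M_n$ and $\mathcal M'_n$ with $O(n^2)$ states, $|A|=|Z|=2$, $R_{\max}=1$ and $\gamma=1-1/n$ that have the following properties for $\epsilon=1/100$, the QMDP upper bound, and any lower bound.*

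*(a) In both, $\mathcal C\ge2^n$. Under an optimal policy, any ball of radius $1/4$ contains the level-$n$ belief with probability at most $e^{-n/8}$. Acting greedily on QMDP loses at least $1/6$.*

*(b) In $\mathcal M_n$, $\mathcal D\le2$.*

*(c) In $\mathcal M'_n$, $\mathcal D\ge2^n$ but $\mathcal D_1\le h$.*

CGRS thus handles both families in polynomial time. By (a), a cover of the whole search space stays exponential even at constant radius, and even if it may miss half of the probability under an optimal policy.

*Proof.* Let $A=Z=\{0,1\}$. The process starts at a hub state. Rewards and observations not specified below are zero.

Action 0 at the hub leads to a decoy state holding a hidden fair bit. There, the action equal to that bit pays $1$ and the other pays $-1$. Both return to the hub.

Action 1 at the hub enters a corridor with positions $1,\dots,n$, and draws a hidden uniform index $i\in\{1,\dots,n\}$. On entering position $j$, a fresh fair bit $z_j$ is drawn and observed. The state records $j$, $i$ and $z_j$, and also $z_i$ once $j\ge i$. At position $j<n$, action $z_j$ advances and the other action leads to an absorbing sink. The two models differ only at position $n$:

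- In $\mathcal M_n$, action $z_n$ pays $z_i$ and returns to the hub. The other action leads to the sink.
- In $\mathcal M'_n$, both actions return to the hub, and action $a$ pays 1 if $a=z_i$.

The decoy has expected reward zero, and $1/3<\gamma^n<1/e$. Hence

$$\frac16\le\frac{\gamma^n}2\le V^*(\mathrm{hub})\le\frac{\gamma^n}{1-\gamma^{n+1}}<0.6 .$$

Every optimal policy enters the corridor and advances through it. Under full observation, repeating the decoy shows that the hub has value $U\ge\gamma/(1-\gamma^2)\ge3.5$. Entering the corridor has QMDP value at most $\gamma^n(1+U)<U$. The greedy policy therefore always takes the decoy and earns zero.

At corridor position $j$, we have $V^U\ge\gamma^{n-j+1}U>3\gamma^{n-j}$ and $V^L\le V^*\le1.6\gamma^{n-j}$. Since $\gamma^n>\epsilon$, all nodes of the first passage are open, as is the root. Thus the level-$n$ beliefs for all $2^n$ strings $z_1\cdots z_n$ lie in the search space.

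If two strings differ in $d$ places, the marginals of $(i,z_i)$ under their beliefs are at distance $2d/n$. A ball of radius less than $1/n$ therefore contains at most one of these beliefs, which gives $\mathcal C\ge2^n$. Strings whose beliefs share a ball of radius $1/4$ differ in at most $n/4$ places. By Hoeffding's inequality, their total probability is at most $e^{-n/8}$. This proves (a).

An action leading to the sink has $Q^U=0<V^*$, so it is not live. In $\mathcal M_n$, only the hub belief and the decoy belief can therefore be contested. This proves (b).

In $\mathcal M'_n$, both actions at position $n$ have $Q^U>3>V^*$, so all $2^n$ beliefs there are contested. Since $\Delta\le2L$ and $h\ge n$, every radius $r(c)$ is less than $1/n$, and $\mathcal D\ge2^n$. A segment avoiding the hub has at most one contested node. One narrow ball at the hub for each level $1,\dots,h-1$ is thus a 1-cover. This proves (c). □

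### 6.2. Limits on Further Improvement

One might hope to reduce the exponent in Theorem 2, or to ignore contested beliefs at which all actions happen to be optimal. Standard complexity assumptions rule out both.

Take $R_{\max}=1$ and let $\nu=|S||A||Z|/((1-\gamma)\epsilon)$. We consider bounded-error randomized algorithms that approximate $V^*(b_0)$ within $2\epsilon$. The randomized exponential time hypothesis states that, for some $c>0$, no bounded-error algorithm decides $n$-variable 3-SAT in time $O(2^{cn})$ (cf. Impagliazzo & Paturi, 2001).

**Proposition 2.** *(a) Under the randomized exponential time hypothesis, no algorithm runs in time $F(k)\,\nu^{o(k)}$ on all instances with $\mathcal D_k=0$, for any function $F$.*

*(b) Unless NP = RP, no algorithm runs in time polynomial in $\nu$ and in the number of search-space beliefs that have a suboptimal action.*

*Proof.* We adapt the hidden-clause construction of Papadimitriou and Tsitsiklis (1987). Take a 3-CNF formula with $n$ variables and $\mu=O(n^3)$ clauses. Split the variables into $k$ blocks of size $\lceil n/k\rceil$, padding if necessary.

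There is a single observation. The state holds the level, a hidden uniformly random clause, and a flag recording whether that clause has been satisfied. The action at level $t<k$ assigns block $t+1$. At level $k$, one designated action pays the flag and all others pay $1-1/(2\mu)$. The process then enters a sink. All other rewards are zero.

Set $\gamma=1-1/(2k)$ and $\epsilon=1/(20\mu)$. The heuristics are exact on beliefs supported on level $k$ or the sink. Elsewhere, $V^L=0$ and $V^U=Q^U=1$.

The optimal value is $\gamma^k$ if the formula is satisfiable, and $\gamma^k(1-1/(2\mu))$ otherwise. These values differ by at least $1/(4\mu)>4\epsilon$, so an approximation decides satisfiability.

For (a), segments have fewer than $k$ nodes, so $\mathcal D_k=0$. For fixed $k$, we have $\nu\le2^{n/k}\mathrm{poly}(n)$, and the instance can be built within the same bound. Taking $k$ to be a large constant, the proposed algorithm would decide 3-SAT in time $O(2^{cn})$ for any given $c>0$.

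For (b), take $k=n$ and a formula with at most one satisfying assignment. After a prefix that does not extend to a satisfying assignment, both actions have value $\gamma^{n-t}(1-1/(2\mu))$. At most $n$ search-space beliefs therefore have a suboptimal action. The proposed algorithm would decide satisfiability of such formulas in randomized polynomial time, which implies NP = RP (Valiant & Vazirani, 1986). □

## 7. Conclusion

We have shown that the optimal value of a POMDP can be approximated in time polynomial in the covering number of the beliefs that the heuristic leaves contested. This measure is never larger than that of Zhang et al. (2014), can be exponentially smaller, and vanishes for an exact upper bound. Leaving $k$ contested beliefs uncovered between visits to the cover costs a polynomial factor for each, and an exponent linear in $k$ is necessary under the randomized exponential time hypothesis.

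Our results are theoretical, and we have not tested CGRS empirically. The polynomial $B$ is large. Reducing it is the main step toward a practical solver.
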